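# High Resolution Spectral Estimation from Randomly Incomplete Records: The Landau Threshold

Claude

*Autonomous unpublished manuscript*

**Summary.** A linear process is recorded at a random fraction $p$ of the times $1,\dots,T$. Its spectral density is Hölder continuous of order $\beta$ near a frequency $\lambda$, and may be very large on a finite union $A$ of bands at a fixed distance from $\lambda$. We prove that the resulting leakage has a sharp threshold at the Landau rate $p=|A|$. If $|A|<p$, the complete-data rate of relative convergence is attained for dynamic ranges up to $e^{cT}$. This holds in mean square if $A$ is known, and in probability if $A$ is unknown, with boundedly many bands and measure bounded away from $p$. If $|A|>p$, no estimate is uniformly consistent once the dynamic range reaches a certain power of $T$. The innovations are assumed independent, with a bounded density and four moments. The sampling pattern is stationary, independent of the process, exponentially $\varphi$-mixing and nondegenerate. The main tool is a polynomial lower bound for random exponential sums on any finite union of arcs of measure greater than $p$.

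**Contents**

1. Introduction
2. The Sampling Pattern and the Class of Processes
3. High Resolution Estimates below the Threshold
4. Limits of Resolution
5. The Visible Part of the Spectrum
6. Concluding Remarks

Appendix

## 1. Introduction

We want to estimate the spectral density $f$ of a real, centred, stationary process when only some of the values $X_1,\dots,X_T$ are recorded. Put $\omega_t=1$ if $X_t$ is recorded and $\omega_t=0$ otherwise, and let $p=P(\omega_t=1)$. Frequencies lie in $\mathbb T=\mathbb R/\mathbb Z$, which has Lebesgue measure $|\mathbb T|=1$. With $e(x)=\exp(2\pi ix)$,
$$EX_{t+u}X_t=\int e(u\mu)f(\mu)\,d\mu .$$

For a fixed smooth spectrum, random gaps do little harm. The estimates of Parzen (1963), Scheinok (1965) and Bloomfield (1970) are consistent for every $p>0$. Independent losses change the constant in the minimax risk but not the rate (Efromovich, 2014). Likewise, Poisson sampling is free of aliasing at any intensity (Shapiro and Silverman, 1960).

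Practical experience is different. For independent $\omega_t$, the series $\omega_tX_t$ has spectrum $p^2f+p(1-p)\int f$, so the power of a strong band is spread over all frequencies. Its mean contribution can be subtracted, but its fluctuations remain and bury the weak parts of the spectrum. Remedies include tapers adapted to the gaps (Bronez, 1988; Chave, 2019), quadrature weights (Geoga and Beckman, 2025) and imputation (Bergé et al., 2015; Baghi et al., 2016). We ask when this leakage can be removed by any method at all.

Dahlhaus (1990) showed how such a question can be posed. He measured the relative error uniformly over classes of spectra whose peaks and troughs grow with $T$, and spoke of *high resolution* if the usual rate survives. For complete data and polynomially growing peaks and troughs, he proved that a smooth taper with a suitable local bandwidth achieves this. We apply his point of view, at a fixed frequency $\lambda$, to incomplete records.

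Let $A$ be a finite union of bands away from $\lambda$ that carries power up to $Rf(\lambda)$, while the remaining power is $O(f(\lambda))$. We call $R$ the dynamic range. Under the assumptions of Sect. 2, the largest $R$ that permits uniformly consistent estimation of $f(\lambda)$ satisfies
$$\log R\asymp T\quad\text{if }0<|A|<p,\qquad\qquad \log R\asymp\log T\quad\text{if }|A|>p. \tag{1.1}$$
The position of the threshold does not depend on the arrangement of the bands, or on whether the losses come singly or in bursts. Thus Landau's (1967) density condition, which plays no part in the classical statistical theory of random sampling, decides whether high resolution is possible.

Section 2 contains the assumptions and the inequality behind both halves of (1.1). In Sect. 3 we construct estimates that attain the complete-data rate when $|A|<p$. In Sect. 4 we prove that nothing comparable is possible when $|A|>p$. We also show that no choice of tapers based on the gaps alone can handle unknown bands, and that gaps make Dahlhaus's trough effect incurable. In Sect. 5 we show that, for spectra of very large range, the record reveals the loudest fraction $p$ of the spectrum and conceals everything strictly below it. The proofs are collected in the appendix.

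The inequality of Sect. 2 belongs to sampling theory. On a single interval, completeness of exponentials is governed by density (Beurling and Malliavin, 1967). On several intervals, density is in general only a necessary condition. Special sets that work for all unions of intervals were constructed by Olevskii and Ulanovskii (2008) and by Matei and Meyer (2010). Independent random samples are not uniformly stable on the whole line (Bass and Gröchenig, 2010), and matrix concentration gives stability at the price of logarithmic oversampling (e.g. Antezana et al., 2023). We need a bound at every density on the correct side of Landau's, for a set that we cannot choose.

*Notation.* For a sequence $a$ we write $\hat a(\mu)=\sum_ta_te(t\mu)$, and $\|a\|$ is its $\ell^2$-norm. The unit impulse at $0$ is $\iota$. For sequences and matrices we also use
$$\|a\|_*=\sum_t(1+|t|)^4|a_t|,\qquad \|K\|_*=\sup_u\sum_v(1+|u-v|)^4|K_{uv}| .$$
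These norms are submultiplicative under convolution and matrix multiplication, respectively. The closed $r$-neighbourhood of $A\subset\mathbb T$ is $A^r$. Positive constants $c,C$ may depend on the law of $\omega$ and on the fixed parameters, but not on $T$ or on the process. We write $Y=O_P(Z)$ if $\limsup_T\sup P(|Y|>xZ)\to0$ as $x\to\infty$, where the supremum is over the class considered.

## 2. The Sampling Pattern and the Class of Processes

**(2.1) Assumption.** The sequence $(\omega_t)_{t\in\mathbb Z}$ is stationary and independent of $X$, with $0<p<1$. Furthermore:

(i) $\varphi(l)\le Ce^{-cl}$, where $\varphi(l)$ is the supremum of $|P(E'\mid E)-P(E')|$ over $E\in\sigma(\omega_t,t\le0)$ with $P(E)>0$ and $E'\in\sigma(\omega_t,t\ge l)$;

(ii) $P(\omega_0=1\mid\omega_t,\ t\ne0)\ge c$ almost surely.

This assumption is in force throughout. It covers independent losses. It also covers every nonconstant $0$–$1$ function of a stationary finite Markov chain with positive transition probabilities, and hence the usual models for bursts. Put
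$$S=\{t:\omega_t=1\},\qquad M=\mathbb Z\setminus S,\qquad S_T=S\cap[1,T].$$
The *record* consists of $S_T$ and $(X_t)_{t\in S_T}$.

Fix $\lambda\in\mathbb T$, $\beta>0$, $0<\delta<1/4$ and $C_0\ge3$. Let $\|f\|_\beta$ be the Hölder norm of order $\beta$ on $[\lambda-\delta,\lambda+\delta]$. A *band set* is a symmetric finite union of closed arcs whose distance from $\lambda$ exceeds $\delta$.

**(2.2) Definition.** $\mathscr L$ is the class of processes $X_t=\sum_ja_{t-j}\varepsilon_j$ with real $a\in\ell^2$, where the $\varepsilon_j$ are i.i.d. with mean $0$, variance $1$, fourth moment at most $C_0$ and a density bounded by $C_0$. For a band set $A$, the class $\mathscr X(A,R)$ consists of the processes in $\mathscr L$ with $f(\lambda)>0$ and
$$\|f\|_\beta\le C_0f(\lambda),\qquad \int_{\mathbb T\setminus A}f\le C_0f(\lambda),\qquad \int_Af\le Rf(\lambda).$$

**(2.3) Remark.** Every centred Gaussian process with a spectral density has a version in $\mathscr L$. Away from $\pm\lambda$ no smoothness is required, so there may be any number of arbitrarily narrow peaks. The relative mean square error over $\mathscr X(A,R)$, $R\ge1$, cannot be $o(T^{-2\beta/(2\beta+1)})$ even for complete data. This is the classical comparison of white noise with white noise plus a bump of width $T^{-1/(2\beta+1)}$.

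For $Z\subset\mathbb Z$ let $\Gamma(Z,A)$ be the operator on $\ell^2(Z)$ with quadratic form $\int_A|\hat a|^2$. For finite $Z$ let $\Lambda(Z,A)$ be its least eigenvalue, with $\Lambda(\emptyset,A)=1$.

**(2.4) Theorem.** *Let $A$ be any finite union of arcs with $|A|>p$. For every $m$ there is a $C$ such that*
$$P\{\Lambda(S_T,A)<T^{-C}\}=O(T^{-m}).$$
*Assumption 2.1(ii) is not needed here.*

Some randomness is necessary. Let $S$ be the even integers, and let $A\ne\mathbb T$ be closed and invariant under translation by $1/2$. Then $\Lambda(S_T,A)$ is exponentially small, however close $|A|$ is to $1$.

We use the theorem twice. Applied to $S$, it shows that a large band set can imitate any weak signal. Applied to $M$, it shows that a filter can be made to avoid the missing points without changing its response on a small band set.

## 3. High Resolution Estimates below the Threshold

Fix an integer $J\ge5/\delta$, and put $\rho=1/J$ and $n=\lfloor T/7\rfloor$. A *grid set* is a symmetric, possibly empty, union $D$ of cells $[j\rho,(j+1)\rho]$ such that $B=\mathbb T\setminus D^{5\rho}$ is nonempty. We first construct an estimate that suppresses a given grid set, and then select the set from the data.

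### 3.1 Filters that Avoid the Gaps

Choose an even $C^\infty$ function $\chi:\mathbb T\to[0,1]$ that is $0$ on $D^\rho$ and $1$ outside $D^{2\rho}$, and define $b$ by $\hat b=\chi$. Choose a real sequence $\psi$ with $\psi_0=1$ such that $\hat\psi$ is $C^\infty$ and supported in $[-\rho,\rho]$.

The filter $b$ removes $D$, but it uses missing values. We cancel its coefficients at the missing points one at a time, working outwards from the origin. For $s\in M$ let $x^{(s)}$ be the sequence of least norm whose transform vanishes outside $B$ and which satisfies
$$x^{(s)}_t=\iota_{t-s}\qquad(t\in M,\ |t|\le2|s|).$$
Define recursively in $|s|$, for $s\in M$,
$$y_s=b_s+\sum_{s'\in M,\ 2|s'|<|s|}r^{(s')}_s,\qquad r^{(s)}_t=-y_s\,x^{(s)}_t\,\psi_{t-s}. \tag{3.1}$$
Call $s$ *tame* if
$$|y_s|\,\|x^{(s)}\|\,\|\psi\|_*\le\tfrac1{12}(1+|s|)^{-6}.$$
Let $g^{[l]}$ be the indicator that all $s\in M\cap[-l,l]$ are tame, and let $r^{[l]}$ be the sum of the $r^{(s)}$ over these $s$. With the binomial taper $h_s=\binom{2n}{n+s}/\binom{2n}{n}$, put
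$$g=g^{[n]},\qquad \xi=g\,h\,(b+r^{[n]}),\qquad \eta^{[l]}=g^{[l]}(\iota+h\,r^{[l]}),\qquad \eta=\eta^{[n]},\qquad\chi_n=\chi*\hat h .$$
Products of sequences are pointwise. We denote by $g_t,\xi_t,\eta_t$ the same objects built from the shifted pattern $(\omega_{t+s})_s$.

**(3.1) Lemma.** (a) *For every pattern, $\xi$ is real and supported in $S\cap[-n,n]$, and $\|\eta-g\iota\|_*\le g/5$. The objects $g^{[l]}$ and $r^{[l]}$ depend only on the $\omega_s$ with $|s|\le2l$. We have $0\le\chi_n\le1$ and, uniformly,*
$$\hat\xi=\chi_n\hat\eta+O(e^{-cn}),\qquad \chi_n=O(e^{-cn})\text{ on }D,\qquad1-\chi_n=O(e^{-cn})\text{ outside }D^{3\rho}.$$

(b) *Let $|D^{5\rho}|<p$. Then there is a $p_*>0$ with $Eg_0g_u\ge p_*$ for all $u$ and $n$. For every $m$, uniformly in $1\le l\le n$,*
$$E|g-g^{[l]}|+E\|\eta-\eta^{[l]}\|_*=O(l^{-m}).$$

### 3.2 The Window Estimate

Let $I=\{3n+1,\dots,4n\}$. For $|u|\le n$ the following quantities can be computed from the record:
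$$c_D(u)=\frac1n\sum_{t\in I}V_{t+u}V_t,\quad\text{where } V_t=\sum_s\xi_t(s)X_{t+s},$$
$$\bar g_u=\frac1n\sum_{t\in I}g_{t+u}g_t,\qquad K_{uv}=\frac1n\sum_{t\in I}\sum_s\eta_{t+u}(s+v-u)\,\eta_t(s).$$
For $|u|>n$ put $\bar g_u=1$ and $K_{uv}=\iota_{u-v}$. The matrix $K$ describes how the corrections (3.1) distort the covariances. If all $\bar g_u>0$, Lemma 3.1(a) gives
$$K=\operatorname{diag}(\bar g_u)\,(\mathrm{Id}+K'),\qquad\|K'\|_*\le(6/5)^2-1<\tfrac12,\qquad \|K^{-1}\|_*\le2/\min_u\bar g_u . \tag{3.2}$$

Let $w$ be an even $C^\infty$ lag window that is supported in $[-1,1]$ and equals $1$ near $0$. For $1\le N\le n/2$ define
$$f_{T,D}(\lambda)=\operatorname{Re}\sum_{|u|\le n}\alpha_uc_D(u),\qquad \alpha_u=\sum_vw(v/N)\,e(-v\lambda)\,(K^{-1})_{vu}. \tag{3.3}$$
If some $\bar g_u=0$, the estimate is $0$. For $D=\emptyset$ we have $V_t=\omega_tX_t$, and (3.3) is an estimate of Parzen's type.

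**(3.2) Theorem.** *Let $D$ be a grid set with $|D^{5\rho}|<p$ and $\lambda\notin D^{4\rho}$. There are $c_1,C>0$ such that, for all processes in $\mathscr L$ and all $1\le N\le n/2$,*
$$E\big(f_{T,D}(\lambda)-f(\lambda)\big)^2\le C\Big(\frac NT+N^{-2\beta}\Big)\big(\|f\|_\beta+\sigma_D\big)^2+C\tau^2,$$
*where $\tau=e^{-c_1T}\int f$ and $\sigma_D=\int\chi_n^2f\le\int_{\mathbb T\setminus D}f+C\tau$.*

The power in $D$ thus enters only with an exponentially small factor.

### 3.3 Selection of the Bands and Convergence

As in Capon (1969), we minimize the output power among filters that pass $\lambda$. Let $p_T=\#S_T/T$. Let $\mathscr D_T(\lambda)$ consist of $\emptyset$ and of all grid sets with $|D^{5\rho}|\le p_T-\rho$ and $\lambda\notin D^{4\rho}$. Define
$$D_T=\mathop{\arg\min}_{D\in\mathscr D_T(\lambda)}c_D(0),\qquad f_T(\lambda)=f_{T,D_T}(\lambda). \tag{3.4}$$
This estimate uses the tuning constants $J$ and $N$. It uses neither $A$ nor the law of the pattern.

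**(3.3) Theorem.** *Let $k\in\mathbb N$ and $a<p$. Take*
$$J\ge\max\{5/\delta,\ (12k+2)/(p-a)\},\qquad N=\lceil T^{1/(2\beta+1)}\rceil .$$
*There is a $c>0$ such that the following hold, uniformly over all band sets $A$ with at most $k$ arcs and $|A|\le a$, and over all processes in $\mathscr X(A,e^{cT})$.*

(a) *If $D(A)$ is the union of the cells that meet $A$, then*
$$E\Big(\frac{f_{T,D(A)}(\lambda)}{f(\lambda)}-1\Big)^2=O\big(T^{-2\beta/(2\beta+1)}\big).$$

(b) *The estimate (3.4) satisfies*
$$\frac{f_T(\lambda)}{f(\lambda)}-1=O_P\big(T^{-\beta/(2\beta+1)}\big).$$

For $\beta=2$, part (a) gives the rate $T^{-4/5}$ considered by Dahlhaus. The fraction $p$ may be arbitrarily small, and ignorance of the bands does not move the threshold.

## 4. Limits of Resolution

### 4.1 The Leakage Effect above the Threshold

**(4.1) Theorem.** *Let $A$ be a band set with $|A|>p$. There is a $C$ such that*
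$$\liminf_{T\to\infty}\ \inf_{\tilde f}\ \sup_{\mathscr X(A,T^C)}P\Big(\Big|\frac{\tilde f}{f(\lambda)}-1\Big|\ge\frac13\Big)\ge\frac12 .$$
*The infimum is over all estimates based on the record, including those that use $A$ and the law of the pattern.*

**(4.2) Remark.** Neither order of magnitude can be improved. Theorem 3.2 with $D=\emptyset$ gives uniform consistency for every $A$ if $R=o(T^{\beta/(2\beta+1)})$. Conversely, if $|A|>0$, the conclusion of Theorem 4.1 holds for $\mathscr X(A,e^{CT})$, even with complete data (see Sect. A.6). Together with Theorems 3.3 and 4.1, this proves (1.1).

### 4.2 Quadratic Estimates

Call an estimate *quadratic* if it has the form $\sum_{s,t\in S_T}q_{st}X_sX_t$, where the real coefficients are arbitrary functions of $S_T$. This includes window, segment, Lomb–Scargle and multitaper estimates whose tapers, weights and bandwidths are chosen from the gaps alone.

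**(4.3) Theorem.** *Let $4\delta<1-p$ and $a>0$. There is a $C$ such that no quadratic estimate is uniformly consistent in relative error over the union of the classes $\mathscr X(A,T^C)$, where $A$ has at most two arcs and $|A|\le a$.*

For $a<p$, the estimate (3.4) has the optimal rate in probability on this union. Hence a step that depends on the observed values is indispensable.

### 4.3 The Trough Effect

In Dahlhaus's theory, tapering cures the effects of peaks and of troughs alike. Seen from the bottom of a trough, however, nearly all frequencies are loud, and so (1.1) suggests that gaps are fatal. For his own class this can be shown directly.

**(4.4) Theorem.** *Let $\mathscr X_T$ be the class in Definition 2.1 of Dahlhaus (1990), with his parameters satisfying $s_1\ge1$, $\delta_0<\pi/3$ and $C_0\ge20$. For large $T$, every estimate based on the record satisfies*
$$\sup_{\mathscr X_T}\int E\Big(\frac{\tilde f(\mu)}{f(\mu)}-1\Big)^2d\mu\ge cT^{-1/4}.$$

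Thus no high resolution estimate in his sense exists on this class for any fixed $p<1$.

## 5. The Visible Part of the Spectrum

We now let $\lambda$ vary. Let $G$ be even and continuous on $\mathbb T$, and consider the spectra
$$f=\exp(d_TG),\qquad d_T/\log T\to\infty,\qquad d_T/T\to0. \tag{5.1}$$
The function $G$ is the shape of the spectrum on a decibel plot. With complete data, one periodogram with the binomial taper estimates $G(\lambda)$ consistently at every $\lambda$. For incomplete data the decisive quantity is the level
$$G_p=\inf\{y:\ |\{G>y\}|\le p\}.$$
Put $G_T(\lambda)=d_T^{-1}\log\min_{D\in\mathscr D_T(\lambda)}c_D(0)$.

**(5.1) Theorem.** (a) *For every $\epsilon>0$ and every fixed $J\ge J_0(G,p,\epsilon)$, processes in $\mathscr L$ with spectrum (5.1) satisfy*
$$P\Big(\sup_\lambda\big|G_T(\lambda)-\max\{G(\lambda),G_p\}\big|>2\epsilon\Big)\to0 .$$

(b) *Let $G'$ be even and continuous, with $\max(G',y)=\max(G,y)$ for some $y<G_p$. Then the total variation distance between the records of the Gaussian processes with spectra $\exp(d_TG)$ and $\exp(d_TG')$ tends to $0$.*

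On this scale, losing a fraction $1-p$ of the observations floods the lowest fraction $1-p$ of the spectrum. The part above the water line is recovered, and changes strictly below it cannot be detected.

## 6. Concluding Remarks

For a fixed spectrum, random gaps cost only a constant factor. Over classes of increasing dynamic range they cause a sharp transition, which occurs where the measure of the loud frequencies equals the observed fraction of the times. Below the transition, leakage can be removed up to an exponential range, as for complete data.

We have not decided the case $|A|=p$, or found the best exponent in Theorem 4.1. Theorem 3.3 needs a fixed distance between $\lambda$ and $A$, its bandwidth uses $\beta$, and part (b) is proved in probability only. The constants in our construction may be large, and we make no claim about its performance in small samples.

## Appendix

### A.1 Three Standard Facts

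**(F1)** Restrict the pattern to $j$ intervals or half-lines with mutual distances at least $l$. The joint law of the restrictions is within $(j-1)\varphi(l)$ of the product law in total variation, since $\varphi$ dominates the coefficient of absolute regularity. Applied to a finite interval and two distant half-lines, this shows that every event of the two-sided tail field is independent of every cylinder event. Hence the tail field is trivial.

**(F2)** Suppose $F(\omega_1,\dots,\omega_L)$ changes by at most $1$ when one coordinate is changed. Then
$$P(|F-EF|\ge x)\le2\exp(-cx^2/L).$$
This is Theorem 1.1 of Kontorovich and Ramanan (2008), whose mixing coefficients are bounded by $2\varphi$.

**(F3)** Turán's lemma, in the form given by Nazarov (1994), states that
$$\sum_t|a_t|\le(C_1/|E|)^{l-1}\sup_E|\hat a|$$
if $a$ has at most $l$ nonzero entries and $E\subset\mathbb T$ has positive measure. Here $C_1\ge1$ is absolute. In an arc $U$ of length $2\rho$, the set where $|\hat a|^2\le\rho^{-1}\int_U|\hat a|^2$ has measure at least $\rho$. Therefore, with $\kappa=\rho/C_1$,
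$$\int_U|\hat a|^2\ge\kappa^{2l}\|a\|^2. \tag{A.1}$$

### A.2 Proof of Theorem 2.4

We first show that small eigenvalues are few. We then show that one very small eigenvalue would produce many small ones. Write $A_r=\{\mu:[\mu-r,\mu+r]\subset A\}$.

**(A.1) Lemma.** *If $A$ is a finite union of arcs with $|A|>p$, then $\Gamma(S,A)$ is almost surely injective.*

The last step of the proof is the usual count of von Neumann dimension (cf. Lyons, 2003). Combining a threshold phenomenon with a dimension count is also familiar from erasure codes (Kudekar et al., 2017).

*Proof.* Fix $r_0>0$ with $|A_{r_0}|>p$. Let $E_t$ be the event that, for some $r<r_0$, there is an $a\in\ell^2(S\cup\{t\})$ with $a_t\ne0$ and $\hat a=0$ a.e. on $A_r$. It is measurable, because the projection onto an intersection of two closed subspaces is the strong limit of alternating projections.

Adding a point to $S$ preserves $E_t$. So does deleting a point $s\ne t$. Indeed, for small irrational $\theta>0$, the sequence $a_u\{e(\theta u)-e(\theta s)\}$ vanishes at $s$ but not at $t$, and its transform vanishes on $A_{r+\theta}$. Thus $E_t$ is a tail event. By (F1) and stationarity, the $E_t$ all have probability $0$ or all have probability $1$.

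Suppose the lemma fails. Then the second case holds. Let $x\in\ell^2$ vanish on $S$, with $\hat x=0$ outside $A_{r_0}$. It is orthogonal to the sequence $a$ provided by $E_t$, so $x_t=0$. Since $t$ is arbitrary, $x=0$.

Let $P_S$ be the projection onto $\ell^2(S)$, and $P'$ the projection onto the sequences with spectrum in $A_{r_0}$. We have shown that $P_S$ is injective on the range of $P'$. The partial isometry $U$ in the polar decomposition of $P_SP'$ therefore satisfies $U^*U=P'$ and $UU^*\le P_S$. It is a measurable, shift-covariant function of the pattern. By stationarity,
$$|A_{r_0}|=E\sum_t|U_{t,0}|^2=E\sum_t|U_{0,-t}|^2\le E\omega_0=p,$$
which is a contradiction. ∎

Let $\nu(L,\epsilon,A)$ be the number of eigenvalues of $\Gamma(S_L,A)$ that are at most $\epsilon$. It is bounded by $2\epsilon\operatorname{tr}(\Gamma(S_L,A)+\epsilon)^{-1}$. For $t\in Z$, the diagonal entry
$$(\Gamma(Z,A)+\epsilon)^{-1}_{tt}=\sup_{a\in\ell^2(Z)}\Big\{2\operatorname{Re}a_t-\int_A|\hat a|^2-\epsilon\|a\|^2\Big\}$$
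increases with $Z$. Lemma A.1, the spectral theorem and dominated convergence now give
$$\sup_L L^{-1}E\nu(L,\epsilon,A)\le2E\big[\omega_0\,\epsilon\,(\Gamma(S,A)+\epsilon)^{-1}_{00}\big]\to0\qquad(\epsilon\to0). \tag{A.2}$$

For the rest of this subsection, $\rho\in(0,1/4)$ is chosen so that $|A_{2\rho}|>p$.

**(A.2) Lemma.** *For every $\gamma>0$ there is a $c>0$ such that $P\{\Lambda(S_L,A_\rho)<e^{-\gamma L}\}\le e^{-cL}$ for large $L$.*

*Proof.* Choose $\vartheta\in(0,1/2)$ with $\vartheta\log(1/\kappa)<\gamma/10$, and put $l=\lceil\vartheta L\rceil$. Then $\kappa^l\ge e^{-\gamma L/10}$ for large $L$.

Let $\nu=\nu(L,e^{-\gamma L/2},A_{2\rho})$. By (A.2), $E\nu=o(L)$. By Cauchy's interlacing theorem, changing one $\omega_t$ changes $\nu$ by at most $1$. So (F2) gives $P(\nu\ge l)\le e^{-cL}$. It remains to show that the event in the lemma implies $\nu\ge l$.

Let $a\in\ell^2(S_L)$ be a unit vector with $\int_{A_\rho}|\hat a|^2<e^{-\gamma L}$. Let $Z\subset[1,L]$ carry its $l$ entries of largest modulus, and let $a_*$ be the least of these moduli. The part of $a$ on $Z$ has norm at least $L^{-1/2}$, and the rest has norm at most $a_*L^{1/2}$. Since $A_\rho$ contains an arc of length $2\rho$, (A.1) gives
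$$\kappa^lL^{-1/2}\le e^{-\gamma L/2}+a_*L^{1/2}.$$
Hence $a_*\ge\kappa^l/(2L)$ for large $L$. In particular $Z\subset S_L$.

Put $a^\theta_t=a_te(\theta t)$ and $H=\int_{-\rho}^\rho a^\theta(a^\theta)^*\,d\theta$. For $x\in\ell^2(Z)$, a second use of (A.1) gives
$$x^*Hx=\int_{-\rho}^\rho\Big|\sum_t\bar x_ta_te(\theta t)\Big|^2d\theta\ge\kappa^{2l}a_*^2\|x\|^2\ge e^{-\gamma L/2}\|x\|^2$$
for large $L$. Thus $H$ has $l$ eigenvalues of at least this size, and $H\ge e^{-\gamma L/2}\Pi$ for a projection $\Pi$ of rank $l$. With $\Gamma=\Gamma(S_L,A_{2\rho})$ we get
$$e^{-\gamma L/2}\operatorname{tr}(\Pi\Gamma)\le\operatorname{tr}(H\Gamma)=\int_{-\rho}^\rho\int_{A_{2\rho}}|\hat a(\mu+\theta)|^2\,d\mu\,d\theta\le e^{-\gamma L}.$$
So the quadratic form of $\Gamma$ is at most $e^{-\gamma L/2}$ on the unit vectors in the range of $\Pi$. Therefore $\nu\ge l$. ∎

*Proof of Theorem 2.4.* Put $\gamma=-\frac12\log\cos\pi\rho$, and define $v$ by $\hat v(x)=\{(1+e(x))/2\}^{L-1}$, where $L\ge2$. Then $v$ has $L$ consecutive nonzero entries and $\|v\|^2\ge1/L$. Moreover $|\hat v|\le1$, and $|\hat v(x)|^2\le e^{-2\gamma L}$ for $\rho\le|x|\le1/2$.

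For $a\in\ell^2(S_T)$ put $a^{(j)}_t=a_tv_{t-j}$. Then $\sum_j\|a^{(j)}\|^2=\|v\|^2\|a\|^2$, and Parseval's identity in $j$ gives
$$\sum_j\big|\widehat{a^{(j)}}(\mu)\big|^2=\int|\hat a(x)|^2|\hat v(\mu-x)|^2dx .$$
By Lemma A.2, outside an event of probability $(T+L)e^{-cL}$, every interval $Z$ of $L$ integers that meets $[1,T]$ has $\Lambda(S\cap Z,A_\rho)\ge e^{-\gamma L}$. Integrating the last display over $A_\rho$, we then obtain
$$L^{-1}e^{-\gamma L}\|a\|^2\le\int_A|\hat a|^2+e^{-2\gamma L}\|a\|^2 .$$
The choice $L=\lceil(m+1)c^{-1}\log T\rceil$ proves the theorem. ∎

### A.3 The Filters: Proof of Lemma 3.1

(a) Let $Z=M\cap[-2|s|,2|s|]$. The matrix $\Gamma(Z,B)$ is positive definite, so $x^{(s)}$ exists and
$$\|x^{(s)}\|^2=\Gamma(Z,B)^{-1}_{ss}\le1/\Lambda(Z,B). \tag{A.3}$$
It is real because $B$ is symmetric. The statement on dependence follows from (3.1).

Let $t\in M\cap[-n,n]$. Among the $r^{(s)}$ with $2|s|\ge|t|$, only $r^{(t)}$ can be nonzero at $t$, and its value there is $-y_t$. Hence $b_t+r^{[n]}_t=0$ by (3.1), which proves the statement on the support.

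We have $\|r^{(s)}\|_*\le|y_s|\,\|x^{(s)}\|\,\|\psi\|_*(1+|s|)^4$. If $g^{[l]}=1$, it follows that
$$\|r^{[l]}\|_*\le\frac1{12}\sum_s(1+|s|)^{-2}<\frac15 .$$
Since $0\le h\le1$, the same bound holds for $hr^{[l]}$.

The function $\hat h$ is a probability density bounded by $(2n+1)\cos^{2n}\pi x$. Its mass outside $[-\rho,\rho]$ is therefore $O(e^{-cn})$, which gives the statements on $\chi_n$. The transform of $r^{[n]}$ vanishes on $D^{4\rho}$, so $g\,\widehat{hr^{[n]}}=O(e^{-cn})$ on $D^{3\rho}$. Finally,
$$\hat\xi-\chi_n\hat\eta=(1-\chi_n)\,g\,\widehat{hr^{[n]}},$$
and at every frequency one of the two bounded factors is $O(e^{-cn})$.

(b) If all $s'\in M$ with $|s'|<|s|$ are tame, then (3.1) gives
$$|y_s|\le|b_s|+\max_{|u|\ge|s|/2}|\psi_u| . \tag{A.4}$$
The right side is deterministic and decreases faster than any power of $|s|$.

The pattern $1-\omega$ satisfies Assumption 2.1(i) and has mean $1-p<|B|$. Given $m$, Theorem 2.4 provides a $C$ such that the event
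$$E_l=\{\Lambda(M\cap[-2j,2j],B)\ge j^{-C}\text{ for all }j>l\}$$
has probability $1-O(l^{-m})$. Let $l$ be large, and suppose that $E_l$ holds and $g^{[l]}=1$. Induction on $|s|$, using (A.3) and (A.4), shows that all $s\in M$ are tame and that $\sum_{|s|>l}\|r^{(s)}\|_*=O(l^{-m})$. If $g^{[l]}=0$, then $g=0$ as well. This proves the approximation.

Now fix a large $l$ with $P(E_l)\ge3/4$. Let $E$ be the intersection of $E_l$ with its shift by $u$. Then $P(E)\ge1/2$, and $E$ is preserved when zeros of the pattern are changed to ones. Applying Assumption 2.1(ii) to one site at a time, we get
$$P\big(E,\ \omega=1\text{ on }[-l,l]\cup[u-l,u+l]\big)\ge c^{4l+2}/2 .$$
On this event $g_0=g_u=1$. ∎

### A.4 The Window Estimate: Proof of Theorem 3.2

**(A.3) Lemma.** *Let $|D^{5\rho}|<p$. Let each of $\zeta_t,\zeta'_t$ be either $g_t$ or a fixed linear functional of $\eta_t$ whose norm with respect to $\|\cdot\|_*$ is at most $1$. The following hold uniformly in $n$, in $u$ and in the functionals.*

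(a) *If $|x_t|\le1$, then $\sum_{t\in I}x_t(\zeta_{t+u}\zeta'_t-E\zeta_{t+u}\zeta'_t)$ has $L^j$-norm $O(\sqrt n)$ for every fixed $j$.*

(b) *The covariances of $\zeta$ are absolutely summable, and*
$$\operatorname{var}\sum x_t\zeta_t\le C\sum|x_t|^2,\qquad\operatorname{var}\sum x_{st}(\zeta_s-E\zeta_s)(\zeta'_t-E\zeta'_t)\le C\sum|x_{st}|^2 .$$

*Proof.* Attach the sites $t$ and $t+u$ to the bounded variable $\zeta_{t+u}\zeta'_t$. Consider $j$ such variables, or their conjugates, with indices $t_1,\dots,t_j$. Suppose they split into two groups whose sites are more than $6l$ apart. Replace $g,\eta$ by $g^{[l]},\eta^{[l]}$ if $l<n$. By Lemma 3.1 and (F1), the joint moments are then within $O(l^{-m})$ of those of two independent groups. So the joint cumulant is $O(l^{-m})$ for every $m$.

For given $t_1$, only $O(l^{j-1})$ tuples admit no such splitting. Hence the cumulants are absolutely summable over $t_2,\dots,t_j$, uniformly in $u$. All cumulants of the sum in (a) are therefore $O(n)$, which proves (a).

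The same argument applies to the single variables $\zeta_t,\zeta'_t$. By the product theorem for cumulants, the covariance matrices that occur in (b) then have bounded absolute row sums. This proves (b). ∎

*Proof of Theorem 3.2.* The constant $c_1$ is taken smaller than the finitely many exponential rates below. Put
$$f_D=\chi_n^2f,\qquad F=\|f\|_\beta+\sigma_D,\qquad W(\mu)=\sum_vw(v/N)e(v(\mu-\lambda)),$$
$$\Delta(x)=\sum_{t\in I}e(tx),\qquad \Phi=|\Delta|^2/n .$$

*Step 1: the weights.* Let $\Omega=\{\min_u\bar g_u\ge p_*/2\}$. By Lemmas 3.1(b) and A.3(a), $P(\Omega^c)=O(n^{-m})$ for all $m$. Whenever $\alpha$ is defined we have $\bar g_u\ge1/n$, so $\sum|\alpha_u|\le CNn$ by (3.2). Also $E(V_t^4\mid\omega)\le C(\sigma_D+\tau)^2$. The contribution of $\Omega^c$ to the risk is therefore within the asserted bound.

Let $\alpha^0$ be defined as $\alpha$, with $EK$ in place of $K$. Relation (3.2) holds for $EK$, with $E\bar g_u\ge p_*$ in place of $\bar g_u$. Hence
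$$\sup_u|\alpha^0_u|\le C,\qquad\sum_u|\alpha^0_u|\le CN,\qquad\sum_{|u|>n}|\alpha^0_u|\le CNn^{-4}, \tag{A.5}$$
and the same bounds hold for $\alpha$ on $\Omega$.

Lemma A.3(a), applied to the functionals $(1+|s|)^4\eta_t(s)$, gives $\sum_v\|K_{uv}-EK_{uv}\|_{L^4}\le Cn^{-1/2}$. We have $\alpha-\alpha^0=\alpha^0(EK-K)K^{-1}$, and $|(K^{-1})_{uv}|\le C(1+|u-v|)^{-4}$ on $\Omega$. It follows that
$$\sum_u\|(\alpha_u-\alpha^0_u)1_\Omega\|_{L^4}\le CNn^{-1/2}. \tag{A.6}$$

*Step 2: the kernel.* Associate with a form $\sum x_{st}X_sX_t$ the kernel $k(\mu,\nu)=\sum x_{st}e(s\mu-t\nu)$. The form has mean $\int k(\mu,\mu)f(\mu)\,d\mu$. Writing it in terms of the innovations and using Parseval's identity, we see that its variance is at most $C\iint|k|^2f(\mu)f(\nu)\,d\mu\,d\nu$.

Condition on a pattern in $\Omega$. By Lemma 3.1(a), the kernel of $\sum\alpha_uc_D(u)$ is $\chi_n(\mu)\chi_n(\nu)Q(\mu,\nu)+O(Ne^{-cn})$, where
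$$Q=\sum_{|u|\le n}\alpha_uq_u,\qquad q_u(\mu,\nu)=\frac1n\sum_{t\in I}e((t+u)\mu-t\nu)\,\hat\eta_{t+u}(\mu)\,\overline{\hat\eta_t(\nu)} .$$
The remainder contributes $O(\tau^2)$ to the risk. Since $q_u(\mu,\mu)=\sum_vK_{uv}e(v\mu)$, the definition of $\alpha$ and (A.5) give
$$Q(\mu,\mu)=W(\mu)+O(Nn^{-4}). \tag{A.7}$$

*Step 3: the bias.* By Poisson summation,
$$\int Wf_D=\int_{\mathbb R}N\check w(Nx)f_D(\lambda+x)\,dx .$$
Here the Fourier transform $\check w$ of $w$ is a Schwartz function with integral $1$ and vanishing higher moments. For $|x|\le\rho$ we have $f_D(\lambda+x)=f(\lambda+x)(1+O(e^{-cn}))$. We use Taylor's formula there, and the decay of $\check w$ elsewhere. With (A.7), the conditional bias on $\Omega$ is at most $CF(N^{-\beta}+n^{-1})+C\tau$.

*Step 4: the size of $Q$.* Put
$$z_u=q_u(\mu,\nu)-n^{-1}\Delta(\mu-\nu)\,q_u(\mu,\mu).$$
The function $\hat\eta$ is uniformly Lipschitz, and $|x\Delta(x)|\le1/2$ for $|x|\le1/2$. By stationarity, therefore, $Ez_u=O(1/n)$. Lemma A.3(a) gives $\|z_u\|_{L^4}=O(n^{-1/2})$. Now
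$$Q(\mu,\nu)=n^{-1}\Delta(\mu-\nu)Q(\mu,\mu)+\sum\alpha_u^0z_u+\sum(\alpha_u-\alpha^0_u)z_u, \tag{A.8}$$
with sums over $|u|\le n$. By (A.6), the last sum has $L^2$-norm $O(N/n)$ on $\Omega$. The middle sum has mean $O(N/n)$. Its variance is at most $2\operatorname{var}Q^0(\mu,\nu)+2\operatorname{var}Q^0(\mu,\mu)$, where $Q^0=\sum\alpha^0_uq_u$.

Let $W_0(\mu)=\sum_{|u|\le n}\alpha^0_ue(u\mu)$. The covariances of $\hat\eta_t(\mu)$ are summable and $\alpha^0$ is bounded, so
$$EQ^0(\mu,\mu)=|E\hat\eta(\mu)|^2\,W_0(\mu)+O(1).$$
As in (A.7), the left side is $W(\mu)+O(1)$. Moreover $|E\hat\eta|\ge4p_*/5$. Consequently $|W_0|\le C(1+|W|)$.

In $Q^0$, write each factor $\hat\eta$ as its mean plus a centred variable. This gives a constant, two linear terms and one bilinear term. By Parseval's identity and (A.5), the sums of the squared moduli of the coefficients of the last three are at most
$$\frac Cn|W_0(\mu)|^2,\qquad\frac Cn(\Phi*|W_0|^2)(\nu),\qquad\frac{CN}n .$$
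We apply Lemma A.3(b) and insert the result in (A.8). With $H=W^2+\Phi*W^2$, this yields
$$E\,1_\Omega|Q(\mu,\nu)|^2\le\frac Cn\big\{\Phi(\mu-\nu)W(\mu)^2+N+H(\mu)+H(\nu)\big\}. \tag{A.9}$$

*Step 5: the variance.* We have $\int f_D\le F$, $\int W^2\le CN$, $\int\Phi=1$, and $\Phi(x)\le\min\{n,C/(nx^2)\}$ for $|x|\le1/2$. For $|\mu-\lambda|\le\rho/2$, both $f_D$ and $\Phi*f_D$ are therefore at most $CF$. Elsewhere $W^2\le CN^{-2\beta}$. Hence
$$\int Hf_D\le CNF,\qquad\frac1n\int W^2f_D\,(\Phi*f_D)\le CF^2\Big(\frac Nn+N^{-2\beta}\Big).$$
Integrating (A.9) against $f_D(\mu)f_D(\nu)$ bounds the expected conditional variance on $\Omega$ by $CF^2(N/n+N^{-2\beta})+C\tau^2$. Together with Steps 1 and 3, this proves the theorem. ∎

### A.5 Selection of the Bands: Proof of Theorem 3.3

**(A.4) Lemma.** *If $|D^{5\rho}|<p$, then uniformly over $\mathscr L$,*
$$c_D(0)=O_P(\sigma_D+\tau),\qquad\sigma_D=O_P(c_D(0)+\tau).$$

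*Proof.* Given the pattern, $V_t$ has variance $\int|\hat\xi_t|^2f$. By Lemma 3.1(a), this lies between $g_t\sigma_D/2-C\tau$ and $C(\sigma_D+\tau)$. The first statement follows from Markov's inequality.

For a real unit vector $d$ and $0<x<1$ we have $P(|\sum d_j\varepsilon_j|\le x)\le C\sqrt x$. If some $|d_j|\ge\sqrt x$, this follows from the bound on the density. Otherwise it follows from the Berry–Esseen theorem.

For the second statement we may assume that $\sigma_D\ge4C\tau$. On the event $\Omega$ of Sect. A.4, at least $p_*n/2$ of the $V_t$, $t\in I$, then have conditional variance at least $\sigma_D/4$. By Markov's inequality, with conditional probability at least $1-2C\sqrt x$, half of these satisfy $V_t^2\ge x^2\sigma_D/4$. In that case $c_D(0)\ge p_*x^2\sigma_D/16$. ∎

*Proof of Theorem 3.3.* There are finitely many grid sets, so the constants in Theorem 3.2 and Lemma A.4 may be taken common to all admissible ones. Put $c=c_1/2$. Then $\tau\le Ce^{-cT}f(\lambda)$ on $\mathscr X(A,e^{cT})$.

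The set $D=D(A)$ satisfies $A\subset D\subset A^\rho$. Hence $|D^{5\rho}|\le a+12k\rho\le p-2\rho$, $\lambda\notin D^{4\rho}$ and $\sigma_D\le Cf(\lambda)$. Theorem 3.2 gives (a).

With probability tending to $1$ we have $|p_T-p|<\rho$. Then $\mathscr D_T(\lambda)$ contains $D(A)$, and all its members satisfy the hypotheses of Theorem 3.2. By Lemma A.4 and the minimality of $D_T$,
$$\sigma_{D_T}=O_P(c_{D_T}(0)+\tau)=O_P(c_{D(A)}(0)+\tau)=O_P(f(\lambda)).$$
Theorem 3.2, Chebyshev's inequality and a union bound over the grid sets now give (b). ∎

### A.6 Limits of Resolution: Proofs for Section 4

Let $\Sigma'\ge\Sigma>0$, and let $x_i\ge0$ be the eigenvalues of $\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}$. The Kullback–Leibler divergence of $N(0,\Sigma')$ from $N(0,\Sigma)$ is
$$\tfrac12\sum\{x_i-\log(1+x_i)\}\le\tfrac14\sum x_i^2. \tag{A.10}$$

**(A.5) Lemma.** *Let $A$ be a finite union of arcs with $|A|>p$. There is a $C_2$ with the following property. If $f\ge L_T>0$ on $A$, and $0\le f'-f\le L_TT^{-C_2}$ everywhere, then the total variation distance between the Gaussian records with spectra $f$ and $f'$ tends to $0$.*

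*Proof.* The pattern has the same law in both cases. By Theorem 2.4, with probability tending to $1$, the covariance matrices of the observed values satisfy
$$\Sigma\ge L_TT^{-C}\,\mathrm{Id},\qquad 0\le\Sigma'-\Sigma\le L_TT^{-C_2}\,\mathrm{Id}.$$
For $C_2=C+1$, the bound (A.10) is at most $1/(4T)$. Pinsker's inequality completes the proof. ∎

*Proof of Theorem 4.1.* Take $f=1+T^{C_2}1_A$ and $f'=f+1$. Both Gaussian processes lie in $\mathscr X(A,T^{C_2+1})$. No number has relative error less than $1/3$ for both $f(\lambda)=1$ and $f'(\lambda)=2$. So Lemma A.5 gives the result. ∎

If $|A|>0$, then (A.1) gives $\Lambda(Z,A)\ge e^{-CT}$ for every $Z\subset[1,T]$. The same proof with this bound gives the second statement of Remark 4.2.

*Proof of Theorem 4.3.* Since $4\delta<1-p$, there is a band set $A$ with $|A|>p$. Divide it into band sets $A^{(1)},\dots,A^{(l)}$, each with at most two arcs and measure at most $a$. Condition on a pattern with $\Lambda(S_T,A)\ge T^{-C}$. Consider the Gaussian processes with
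$$f_0=1,\qquad f_i=1+T^{C+1}1_{A^{(i)}}\quad(i=1,\dots,l).$$
They belong to the union in the theorem, with exponent $C+2$, and $f_i(\lambda)=1$ for all $i$.

We may take the matrix $q$ symmetric. Under $f_0$ the bias is $\operatorname{tr}q-1$. Under $f_i$ the variance is
$$2\operatorname{tr}(q\Sigma_iq\Sigma_i)\ge2T^{C+1}\operatorname{tr}\{q\,\Gamma(S_T,A^{(i)})\,q\}.$$
These variances add up to at least $2T\operatorname{tr}(q^2)\ge2(\operatorname{tr}q)^2$. So the $l+1$ conditional mean square errors add up to at least
$$(\operatorname{tr}q-1)^2+2(\operatorname{tr}q)^2\ge2/3 .$$

A Gaussian polynomial $Y$ of degree two satisfies $\|Y\|_{L^4}\le3\|Y\|_{L^2}$. By the Paley–Zygmund inequality, the conditional probabilities of an error larger than $c$ add up to at least $c$, where $c>0$ depends only on $l$. Averaging over the pattern and using Theorem 2.4 proves the assertion. ∎

*Proof of Theorem 4.4.* Let $f_x(\mu)=x^2+4\sin^2\pi\mu$. This equals $\theta^{-1}|1-\theta e(\mu)|^2$, where $\theta<1$ solves $(1-\theta)^2=\theta x^2$. For $x=cT^{-1/4}$ and large $T$, the Gaussian moving averages with spectra $f_x$ and $f_{2x}$ lie in $\mathscr X_T$, by Theorem 2.3 of Dahlhaus (1990).

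Under $f_x$, the covariance matrix $\Sigma$ of the observed values is block diagonal, with one tridiagonal block for each run of consecutive points of $S_T$. A block of length $l$ has least eigenvalue at least $4\sin^2(\pi/(2l+2))\ge l^{-2}$. Run lengths have exponential tails, because $p+\varphi(j)<1$ for some $j$. Hence $E\operatorname{tr}\Sigma^{-2}\le CT$.

By (A.10), the divergence between the two records is at most $Cx^4T$. For small $c$, their total variation distance is thus at most $1/2$. For $|\mu|\le x/(2\pi)$ we have $f_{2x}(\mu)/f_x(\mu)\ge5/2$. At each such $\mu$, the two probabilities of a relative error of at least $1/3$ therefore add up to at least $1/2$. Integration over $\mu$ gives the result. ∎

### A.7 The Visible Part: Proof of Theorem 5.1

By definition, $|\{G>y\}|>p$ for $y<G_p$. It follows that $|\{G\ge G_p\}|\ge p$. We also have $|\{G>G_p\}|\le p$ and $G_p\ge\min G$. For $y>G_p$ this gives $|\{G\ge y\}|<p$: either that set is empty, or the open set $\{G_p<G<y\}$ is nonempty.

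(a) Under (5.1), $d_T^{-1}\log\tau\to-\infty$. By Lemmas 3.1(a) and A.4 and Laplace's method, each of the finitely many grid sets with $|D^{5\rho}|<p$ satisfies
$$\sup_{\mathbb T\setminus D^{3\rho}}G-o_P(1)\le d_T^{-1}\log c_D(0)\le\sup_{\mathbb T\setminus D}G+o_P(1). \tag{A.11}$$
We may assume that $|p_T-p|<\rho$. If $D\in\mathscr D_T(\lambda)$, then $D^{3\rho}$ misses $\lambda$. Since its measure is less than $p$, it also misses a point of $\{G\ge G_p\}$. Thus $G_T(\lambda)\ge\max\{G(\lambda),G_p\}-o_P(1)$, uniformly in $\lambda$.

Choose $J$ so large that $G$ varies by less than $\epsilon/2$ over distances up to $6\rho$, and that $|\{G\ge G_p+\epsilon/2\}|\le p-2\rho$. Put $y=\max\{G(\lambda),G_p\}+\epsilon$, and let $D$ be the union of the cells that meet $\{G\ge y\}$. Then $D^{5\rho}\subset\{G\ge y-\epsilon/2\}$, so $D\in\mathscr D_T(\lambda)$. By (A.11), $G_T(\lambda)\le y+o_P(1)$, uniformly in $\lambda$.

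(b) Choose $y'\in(y,G_p)$ and a finite union of arcs $A\subset\{G>y'\}$ with $|A|>p$. On $A$, both spectra are at least $L_T=e^{d_Ty'}$. The spectrum $\exp(d_T\max(G,y))$ dominates both, and exceeds each by at most $e^{d_Ty}$. Since $d_T/\log T\to\infty$, this is eventually less than $L_TT^{-C_2}$. Two applications of Lemma A.5 finish the proof. ∎

## References

Antezana, J., Carbajal, D., Romero, J.L.: Random periodic sampling patterns for shift-invariant spaces. arXiv:2305.15261 (2023)

Baghi, Q., et al.: Gaussian regression and power spectral density estimation with missing data: the MICROSCOPE space mission as a case study. arXiv:1608.08530 (2016)

Bass, R.F., Gröchenig, K.: Random sampling of bandlimited functions. Israel J. Math. **177**, 1–28 (2010)

Bergé, J., et al.: Dealing with missing data: an inpainting application to the MICROSCOPE space mission. arXiv:1512.00492 (2015)

Beurling, A., Malliavin, P.: On the closure of characters and the zeros of entire functions. Acta Math. **118**, 79–93 (1967)

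Bloomfield, P.: Spectral analysis with randomly missing observations. J. R. Stat. Soc. B **32**, 369–380 (1970)

Bronez, T.P.: Spectral estimation of irregularly sampled multidimensional processes by generalized prolate spheroidal sequences. IEEE Trans. Acoust. Speech Signal Process. **36**, 1862–1873 (1988)

Capon, J.: High-resolution frequency-wavenumber spectrum analysis. Proc. IEEE **57**, 1408–1418 (1969)

Chave, A.D.: A multitaper spectral estimator for time-series with missing data. Geophys. J. Int. **218**, 2165–2178 (2019)

Dahlhaus, R.: Nonparametric high resolution spectral estimation. Probab. Th. Rel. Fields **85**, 147–180 (1990)

Efromovich, S.: Efficient non-parametric estimation of the spectral density in the presence of missing observations. J. Time Ser. Anal. **35**, 407–427 (2014)

Geoga, C.J., Beckman, P.G.: Fast nonparametric spectral density estimation from irregularly sampled data. arXiv:2503.00492 (2025)

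Kontorovich, L., Ramanan, K.: Concentration inequalities for dependent random variables via the martingale method. Ann. Probab. **36**, 2126–2158 (2008)

Kudekar, S., Kumar, S., Mondelli, M., Pfister, H.D., Şaşoğlu, E., Urbanke, R.: Reed–Muller codes achieve capacity on erasure channels. IEEE Trans. Inf. Theory **63**, 4298–4316 (2017)

Landau, H.J.: Necessary density conditions for sampling and interpolation of certain entire functions. Acta Math. **117**, 37–52 (1967)

Lyons, R.: Determinantal probability measures. Publ. Math. IHÉS **98**, 167–212 (2003)

Matei, B., Meyer, Y.: Simple quasicrystals are sets of stable sampling. Complex Var. Elliptic Equ. **55**, 947–964 (2010)

Nazarov, F.L.: Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. St. Petersburg Math. J. **5**, 663–717 (1994)

Olevskii, A., Ulanovskii, A.: Universal sampling and interpolation of band-limited signals. Geom. Funct. Anal. **18**, 1029–1052 (2008)

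Parzen, E.: On spectral analysis with missing observations and amplitude modulation. Sankhyā A **25**, 383–392 (1963)

Scheinok, P.A.: Spectral analysis with randomly missed observations: the binomial case. Ann. Math. Stat. **36**, 971–977 (1965)

Shapiro, H.S., Silverman, R.A.: Alias-free sampling of random noise. J. Soc. Indust. Appl. Math. **8**, 225–248 (1960)
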